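\documentclass[a4paper]{amsart}
\usepackage{amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\Snk}{\mathcal{S}^{n,k}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[A Sharp Converse to the Hyperbolic Relaxation]{A Sharp Converse to the Hyperbolic Relaxation of $k$-Locally Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A real symmetric $n\times n$ matrix is $k$-\emph{locally PSD} if its $k\times k$ principal submatrices are positive semidefinite. Blekherman, Dey, Shu and Sun showed that the spectrum of such a matrix lies in the hyperbolicity cone $H(e_k^n)$ of the $k$-th elementary symmetric polynomial, and asked how good this relaxation is. We answer this question by proving a sharp converse. Let $\kappa(n,k)$ be the least $\ell$ such that \emph{every} vector in $H(e_\ell^n)$ is the spectrum of a $k$-locally PSD matrix. We show that $\kappa(n,k)\sim n\,\psi(k/n)$ whenever $k\to\infty$, where $\psi(\alpha)$ is the part of the variance of a standard Gaussian that is carried by its two-sided tail of probability $\alpha$. At the two ends of the range we obtain $\kappa(n,k)\sim 2k\log(n/k)$ for $1\ll k\ll n$, and $n-\kappa(n,k)\sim\frac{\pi}{6}(n-k)^3/n^2$ for $n^{2/3}\ll n-k\ll n$. We also find the orders of $\kappa(n,k)$ and $n-\kappa(n,k)$ for all $n$ and $k$. As an application, we determine up to a logarithmic factor the largest factor width of a matrix with given eigenvalues.
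\end{abstract}

\maketitle

\section{Introduction}

\subsection{Eigenvalues of $k$-locally positive semidefinite matrices}
Large semidefinite programs are often relaxed by asking only that small principal submatrices be positive semidefinite (PSD). With blocks of size $k$, the strongest such relaxation is the cone
\[
\Snk=\{X\in\Sym_n : X|_S\succeq0\text{ for all }S\subseteq[n]\text{ with }|S|=k\}
\]
of $k$-\emph{locally PSD} matrices, studied in \cite{BDMS,BDSS}. Its dual is the cone of matrices of factor width at most $k$ \cite{BCPT}. The Hermitian versions of the two cones describe multilevel quantum coherence \cite{JMPP}.

\emph{Which vectors are spectra of $k$-locally PSD matrices?} Let $\lambda(\Snk)\subseteq\R^n$ be the set of these vectors, with eigenvalues listed in any order. This set is known for $k\in\{1,n-1,n\}$ \cite{BDSS} and for $(n,k)=(4,2)$ \cite{A1}. Kozhasov \cite{Koz} found that $\lambda(\mathcal S^{4,2})$ is not convex, and Acevedo, Blekherman, Debus, Lee and Riener \cite{A1} extended this to all $2\le k\le n-2$. They also showed that an exact description, even for $k=2$, would decide the existence of all real equiangular tight frames \cite[Theorem 2.3]{A2}. It is therefore natural to look for tractable outer and inner approximations.

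\subsection{Reversing the hyperbolic relaxation}
Let $e_j^n$ be the $j$-th elementary symmetric polynomial in $n$ variables. The hyperbolicity cones
\[
H(e_\ell^n)=\{\lambda\in\R^n : e_j^n(\lambda)\ge0\text{ for all }1\le j\le\ell\}
\]
are convex, and they decrease strictly from a half-space to $H(e_n^n)=\R^n_+$. Since $e_j^n$ of the eigenvalues is the sum of the $j\times j$ principal minors, we have $\lambda(\Snk)\subseteq H(e_k^n)$. This is the \emph{hyperbolic relaxation} of Blekherman, Dey, Shu and Sun \cite{BDSS}. One of their two guiding questions was how well it approximates $\lambda(\Snk)$. We measure this by the number of inequalities $e_j^n\ge0$ needed to turn their necessary condition into a sufficient one.

\begin{definition}
Let $\kappa(n,k)$ be the least $\ell\in[n]$ such that $H(e_\ell^n)\subseteq\lambda(\Snk)$.
\end{definition}

Thus
\[
H(e^n_{\kappa(n,k)})\ \subseteq\ \lambda(\Snk)\ \subseteq\ H(e_k^n).
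\]
The tightness results of \cite{BDSS} say that $\kappa(n,k)=k$ for $k\in\{1,n-1,n\}$, and that
\begin{equation}\label{eq:old}
k+1\le\kappa(n,k)\le n-1\qquad\text{for }2\le k\le n-2.
\end{equation}
To our knowledge no better bounds have appeared. Earlier constructions realize special spectra, such as those with one negative entry \cite{BDSS,A2} or those coming from restricted isometries \cite{BDMS}.

In this paper we determine $\kappa(n,k)$ asymptotically. Although the question is deterministic, the answer is Gaussian. The reason is that $\ell$ acts as a codimension. If $\lambda\in H(e_\ell^n)$, then a random vector is essentially at least as far from the cone $\{y:\sum_i\lambda_iy_i^2\le0\}$ as from a subspace of codimension $\ell$. Once $\ell$ exceeds the statistical dimension of the set of $k$-sparse vectors, a random rotation moves that set off this cone. For the worst spectra, no other rotation does asymptotically better.

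\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\vec1$ for the all ones vector, $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $d$ for geodesic distance on the unit sphere $\Sph$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Logarithms are natural.

Let $g$ be a standard Gaussian variable. For $\alpha\in(0,1]$ define $t_\alpha\geq 0$ by $\PP(|g|\ge t_\alpha)=\alpha$, and put
\[
\psi(\alpha)=\E\big[g^2\,1_{|g|\ge t_\alpha}\big]=\alpha+\sqrt{2/\pi}\;t_\alpha e^{-t_\alpha^2/2},
\qquad \delta(n,k)=n\,\psi(k/n).
\]

Section~\ref{sec:main} states the results and Section~\ref{sec:open} lists open questions. Section~\ref{sec:pre} collects background. The proofs occupy Sections~\ref{sec:upper}--\ref{sec:fw} and the appendix.

\section{Main results}\label{sec:main}

\subsection{The sharp converse}

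\begin{theorem}\label{thm:main}
Let $k=k(n)$ satisfy $k\to\infty$ and $(n-k)/n^{2/3}\to\infty$, and let $\delta=\delta(n,k)$. Then
\[
\kappa(n,k)=\delta+o\big(\min\{\delta,\,n-\delta\}\big).
\]
In particular:
\begin{enumerate}
\item If $k/n\to0$, then $\kappa(n,k)\sim2k\log(n/k)$.
\item If $k/n\to\alpha\in(0,1)$, then $\kappa(n,k)/n\to\psi(\alpha)$.
\item If $k/n\to1$, then $n-\kappa(n,k)\sim\dfrac{\pi}{6}\,\dfrac{(n-k)^3}{n^2}$.
\end{enumerate}
\end{theorem}

For example, $\psi(1/10)=0.439\ldots$. So for large $n$, a vector whose first $0.44n$ elementary symmetric functions are nonnegative is the spectrum of a matrix whose principal submatrices of size $\lfloor n/10\rfloor$ are all PSD. With $0.43$ in place of $0.44$ this is false.

Without any assumption on the growth of $k$, we obtain the orders of magnitude.

\begin{theorem}\label{thm:order}
For all $2\le k\le n-1$,
\[
\kappa(n,k)\asymp k\log\frac{en}{k},\qquad n-\kappa(n,k)\asymp1+\frac{(n-k)^3}{n^2}.
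\]
\end{theorem}

So the upper bound in \eqref{eq:old} is correct up to an additive constant exactly when $n-k=O(n^{2/3})$. This explains the second hypothesis of Theorem~\ref{thm:main}.

\subsection{Realizing spectra with a random eigenbasis}
The upper bounds come from a statement about arbitrary sets of test vectors. For a nonempty closed set $T\subseteq\Sph$ with $T=-T$, let
\[
\delta(T)=\E\max_{x\in T}\langle g,x\rangle^2,
\]
where $g$ is a standard Gaussian vector. This is the statistical dimension \cite{ALMT} of the cone over $T$, which need not be convex here.

\begin{theorem}\label{thm:random}
There are absolute constants $c,C>0$ with the following property. Let $\delta(T)\le\delta\le n$, let $v=2+\min\{\delta,n-\delta\}$, and let $t\ge C\sqrt{v\log v}$. Suppose that $\delta+t\le\ell\le n$ and $\lambda\in H(e_\ell^n)$. If $U$ is a Haar distributed orthogonal matrix and $X=U^\top\diag(\lambda)U$, then
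\[
\PP\big(x^\top Xx\ge0\text{ for all }x\in T\big)\ \ge\ 1-\exp\Big(-\frac{c\,t^2}{v+t}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:upper}
Let $1\le k\le n$, $\delta=\delta(n,k)$ and $v=2+\min\{\delta,n-\delta\}$. Then $\kappa(n,k)\le\delta+C\sqrt{v\log v}$.
\end{corollary}

\begin{remark}
It is asked in \cite{BDSS} which relaxations are available when only some submatrices are required to be PSD. For $N$ blocks of size $k$, let $T$ be the set of unit vectors supported on a block. The usual bound for a maximum of $\chi^2$ variables \cite[Section 2.5]{BLM} gives $\delta(T)\le k+2\sqrt{k\log N}+2\log N$. Hence if $k\to\infty$ and $\log N=o(k)$, the resulting set of spectra contains $H(e_\ell^n)$ for some $\ell=(1+o(1))k$, however the blocks are chosen.
\end{remark}

\subsection{Factor width from eigenvalues}
The factor width of a PSD matrix is the least $k$ such that it is a sum of PSD matrices supported on $k\times k$ principal blocks. Johnston, Moein, Pereira and Plosker \cite{JMPP} asked which spectra force the factor width to be at most $k$. They gave a complete answer for $k=n-1$ and partial ones for other $k$. We consider the real symmetric case. For nonzero $\nu\in\R^n_+$, let $w(\nu)$ be the largest factor width of a matrix in $\Sym_n$ with spectrum $\nu$.

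\begin{theorem}\label{thm:fw}
Let $w=w(\nu)$ and $m=n-\big(\sum_i\sqrt{\nu_i}\big)^2/\sum_i\nu_i$. Then
\[
w\le m+C\sqrt{(m+2)\log(m+2)}\qquad\text{and}\qquad m\le\kappa(n,w)\le Cw\log\frac{en}{w}.
\]
\end{theorem}

In the language of quantum states, $1-m/n$ is the fidelity with the maximally mixed state.

\section{Conclusions and open questions}\label{sec:open}
The inequalities $e_j^n(\lambda)\ge0$ give sufficient conditions, as well as necessary ones, for $\lambda$ to be the spectrum of a $k$-locally PSD matrix. The first $k$ are necessary, about the first $n\psi(k/n)$ are sufficient, and the latter number is asymptotically optimal.

Several questions remain. For fixed $k\geq 2$ we know that $\kappa(n,k)$ has order $\log n$, but we do not know the constant. For $k$ proportional to $n$, our proof places $\kappa(n,k)-\delta(n,k)$ between $-Cn^{3/4}$ and $C\sqrt{n\log n}$, and its true order is open. One can also ask for the analogous thresholds for Hermitian matrices and for the convex hull of $\lambda(\Snk)$. Finally, for an individual $\lambda$, Theorem~\ref{thm:order} locates the largest $k$ with $\lambda\in\lambda(\Snk)$ up to a logarithmic factor. Is there an explicit formula that is correct up to a constant factor?

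\section{Preliminaries}\label{sec:pre}

\subsection{Hyperbolicity cones}
Let $\lambda\in H(e_\ell^n)$. By Descartes' rule of signs, $\lambda$ has at most $n-\ell$ negative entries. Also $\lambda+s\vec1\in H(e_\ell^n)$ for $s\ge0$, because $e_j^n(\lambda+s\vec1)$ is a nonnegative combination of $e_0^n(\lambda),\dots,e_j^n(\lambda)$.

The next lemma is a known form of the barrier method \cite{MSS,Rav}. We include its short proof.

\begin{lemma}\label{lem:barrier}
Let $1\le\ell<n$ and $z>0$. If $z+\lambda_i>0$ for all $i$ and $\sum_i\frac{z}{z+\lambda_i}\le n-\ell$, then $\lambda\in H(e_\ell^n)$.
\end{lemma}

\begin{proof}
Put $h=z/(n-\ell)$. Call $x$ \emph{good} for a real rooted polynomial $p$ if $x$ exceeds all roots of $p$ and $p(x)/p'(x)\ge h$. Let $x$ be good for $p$, where $\deg p\ge2$. To the right of the roots $r_i$, the function $f=p/p'=(\sum_i(x-r_i)^{-1})^{-1}$ is concave and is less than $x-\max_i r_i$. So $x-h$ exceeds the roots of $p$, and hence those of $p'$. Concavity gives $h\le f(x-h)+hf'(x-h)$. Since $p''/p'=(1-f')/f$, this says that $x-h$ is good for $p'$.

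By hypothesis $z$ is good for $p=\prod_i(x+\lambda_i)$. Hence $0$ is good for $p^{(n-\ell)}$, whose coefficients are therefore positive. They are positive multiples of $e_0^n(\lambda),\dots,e_\ell^n(\lambda)$.
\end{proof}

\subsection{Gaussian and spherical estimates}
Let $T_k$ be the set of unit vectors with at most $k$ nonzero entries. Then $X\in\Snk$ if and only if $y^\top Xy\ge0$ for all $y\in T_k$. Let $N_k(x)$ be the sum of the $k$ largest of the numbers $x_i^2$. We have
\begin{equation}\label{eq:Nk}
N_k(x)=\max_{y\in T_k}\langle x,y\rangle^2=\min_{\tau\ge0}\Big(k\tau+\sum_i(x_i^2-\tau)_+\Big),
\end{equation}
and the minimum is attained when $\tau$ is the $k$-th largest $x_i^2$. Similarly,
\begin{equation}\label{eq:psi}
\psi(\alpha)=\min_{\tau\ge0}\big(\alpha\tau+\E(g^2-\tau)_+\big).
\end{equation}
The Gaussian tail estimate and the value of the density at $0$ give
\begin{equation}\label{eq:asy}
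\psi(\alpha)\sim2\alpha\log(1/\alpha)\quad(\alpha\to0),\qquad 1-\psi(1-\gamma)\sim\tfrac{\pi}{6}\gamma^3\quad(\gamma\to0).
\end{equation}
In particular $\delta(n,k)\asymp k\log(en/k)$ and $n-\delta(n,k)\asymp(n-k)^3/n^2$.

\begin{theorem}[L\'evy's inequality, see \cite{Led}]\label{thm:levy}
Let $n\ge3$, and let $f$ be a $1$-Lipschitz function on $\Sph$ with median $M$ under the uniform measure. Then $\PP(|f-M|\ge s)\le2e^{-(n-2)s^2/2}$ for all $s>0$.
\end{theorem}

Suppose that such an $f$ takes values in $[0,\pi/2]$, and define $\bar f\in[0,\pi/2]$ by $\sin^2\bar f=\E\sin^2f$. Then also $\cos^2\bar f=\E\cos^2f$. By the triangle inequality in $L^2$, both $|\sin\bar f-\sin M|$ and $|\cos\bar f-\cos M|$ are at most $\|f-M\|_{L^2}\le C/\sqrt n$. Hence $|\bar f-M|\le C/\sqrt n$, and
\begin{equation}\label{eq:conc}
\PP(|f-\bar f|\ge s)\le Ce^{-cns^2}.
\end{equation}
We convert dimensions to angles by $\omega(x)=\arcsin\sqrt{x/n}$, for $0\le x\le n$.

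\section{Proof of Theorem~\ref{thm:random} and Corollary~\ref{cor:upper}}\label{sec:upper}

\subsection{Proof roadmap}
We first prove an approximate converse to Lemma~\ref{lem:barrier}. Such a converse is suggested by the link between repeated differentiation and free convolution powers \cite{HK}, but we need a bound that is uniform over all of $H(e_\ell^n)$. It shows that a random vector is far from the cone on which $\diag(\lambda)$ is nonpositive. We then use an inequality for random rotations to separate this cone from $T$.

\subsection{The index $\ell$ as a codimension}
A \emph{half-integer} is an element of $\mathbb Z+\frac12$. For $0<m<n$ put $v_m=2+\min\{m,n-m\}$.

\begin{lemma}\label{lem:coef}
There is an absolute constant $C_0>0$ with the following property. Let $m\in(0,n)$ be a half-integer, and let $\mu\in\R^n$ satisfy $\sum_i\mu_i=\sum_i\mu_i^2=m$. Then
\[
p(z)=\prod_{i=1}^n(1-\mu_i+\mu_iz)=\sum_jc_jz^j
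\]
has a negative coefficient $c_j$ with $j\le m+C_0\sqrt{v_m\log v_m}$.
\end{lemma}

\begin{proof}
Write $v=v_m$ and $R=C_0\sqrt{v\log v}$. We have $p(1)=1$, $p'(1)=m$ and $p''(1)=m^2-m$. So the $c_j$ form a signed distribution with mass $1$, mean $m$ and variance $0$, and
\[
\sum_jc_j\big((j-m)^2-\tfrac14\big)=-\tfrac14.
\]
The weights $(j-m)^2-\frac14$ are nonnegative because $m$ is a half-integer. If $c_j\ge0$ for all $j\le m+R$, it follows that
\begin{equation}\label{eq:tail}
\sum_{j>m+R}|c_j|(j-m)^2\ge\tfrac14.
\end{equation}

Let $a=m/n$. The AM--GM inequality gives, for every complex $z$,
\[
|p(z)|^2\le\Big(\frac1n\sum_i|1+\mu_i(z-1)|^2\Big)^n=\big(1-a+a|z|^2\big)^n.
\]
Take $|z|^2=e^s$ with $s=\sqrt{(\log v)/v}\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
(1-a)e^{-sa}+ae^{s(1-a)}\le1+s^2a(1-a).
\]
Thus $|p(z)|^2\le e^{sm+s^2v}=ve^{sm}$ on this circle, and Cauchy's estimate gives $c_j^2\le ve^{-s(j-m)}$. The left side of \eqref{eq:tail} is therefore at most
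\[
\sqrt v\,e^{-sR/4}\sum_{j>m}(j-m)^2e^{-s(j-m)/4}\le C\sqrt v\,s^{-3}v^{-C_0/4}\le Cv^{2-C_0/4}.
\]
As $v\ge2$, this contradicts \eqref{eq:tail} when $C_0$ is large.
\end{proof}

\begin{lemma}\label{lem:dist}
Let $\lambda\in H(e_\ell^n)$ have a negative entry. Let $m\in(0,n)$ be a half-integer with $m+C_0\sqrt{v_m\log v_m}\le\ell$. Then there is $\mu\in\R^n$ with $\sum_i\mu_i=m$ such that
\[
|u-y|^2\ge\sum_i\mu_iu_i^2\qquad\text{for all }u,y\in\R^n\text{ with }\sum_i\lambda_iy_i^2\le0.
\]
\end{lemma}

\begin{proof}
For $z>-\min_i\lambda_i$ put $a_i=1/(z+\lambda_i)$. The ratio $(\sum_ia_i)^2/\sum_ia_i^2$ tends to $n$ as $z\to\infty$. As $z$ decreases to $-\min_i\lambda_i$, it tends to the multiplicity of the smallest entry of $\lambda$, which is at most $n-\ell<n-m$. Fix $z$ for which the ratio equals $n-m$. Put $\tau=(n-m)/\sum_ia_i$ and $\mu_i=1-\tau a_i<1$. Then $\sum_i(1-\mu_i)=\sum_i(1-\mu_i)^2=n-m$, so $\sum_i\mu_i=\sum_i\mu_i^2=m$. Let
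\[
\tilde\lambda_i=\frac{\mu_i}{1-\mu_i}=\frac{\lambda_i+z-\tau}{\tau}>-1.
\]
The coefficients in Lemma~\ref{lem:coef} are $c_j=e_j^n(\tilde\lambda)\prod_i(1-\mu_i)$. Hence $\tilde\lambda\notin H(e_\ell^n)$, which forces $z<\tau$. So $\sum_i\lambda_iy_i^2\le0$ implies $\sum_i\tilde\lambda_iy_i^2\le0$. Minimizing over each $y_i$, we get
\[
|u-y|^2\ge\sum_i\big((u_i-y_i)^2+\tilde\lambda_iy_i^2\big)\ge\sum_i\frac{\tilde\lambda_i}{1+\tilde\lambda_i}u_i^2=\sum_i\mu_iu_i^2.\qedhere
\]
\end{proof}

\subsection{Separating two sets by a random rotation}
The next lemma plays the role of Gordon's escape theorem \cite{Gor}, in which one set is a subspace, and of the approximate kinematic formula of Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}, in which both sets are convex. Neither of our sets is convex, so we prove the version that we need in the appendix.

\begin{lemma}\label{lem:rot}
Let $n\ge3$, and let $T,Q\subseteq\Sph$ be nonempty and closed. Let $U$ be Haar distributed on $O(n)$, and let $u,u'$ be independent uniform points of $\Sph$. Then
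\[
\PP(UT\cap Q\ne\emptyset)\le4\,\PP\big(d(u,T)+d(u',Q)\le\pi/2\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We may assume that $\lambda$ has a negative entry. Let $Q=\{y\in\Sph:\sum_i\lambda_iy_i^2\le0\}$. It suffices to bound $\PP(UT\cap Q\neq\emptyset)$.

Take the constant $C$ in the theorem large. Then $n\ge t\ge4$ and $C_0\sqrt{(v+t)\log(v+t)}\le t/2$, as one sees by treating $t\le v$ and $t>v$ separately. Choose a half-integer $m\in[\delta+t/4,\delta+t/2]$. Since $v_m\le v+t$, Lemma~\ref{lem:dist} applies.

The sets $T$ and $Q$ are symmetric, so the $1$-Lipschitz functions $f_1=\pi/2-d(\cdot,T)$ and $f_2=d(\cdot,Q)$ take values in $[0,\pi/2]$. We have $\E\sin^2f_1=\delta(T)/n$. Also $\sin f_2(u)$ is the Euclidean distance from $u$ to the cone over $Q$, so Lemma~\ref{lem:dist} gives $\E\sin^2f_2\ge m/n$. Therefore
\[
\bar f_2-\bar f_1\ge\omega(m)-\omega(\delta)=\int_\delta^m\frac{dx}{2\sqrt{x(n-x)}}\ge\frac{t}{8\sqrt{n(v+t)}}.
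\]
By Lemma~\ref{lem:rot} and \eqref{eq:conc},
\[
\PP(UT\cap Q\ne\emptyset)\le4\,\PP\big(f_2(u')\le f_1(u)\big)\le C_1\exp\Big(-\frac{c_1t^2}{v+t}\Big)
\]
for absolute constants $c_1,C_1>0$. For large $C$ the ratio $t^2/(v+t)$ is large, so the factor $C_1$ is absorbed by halving $c_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
By \eqref{eq:Nk} and \eqref{eq:psi}, $\delta(T_k)=\E N_k(g)\le n\psi(k/n)=\delta$. Let $t=C\sqrt{v\log v}$. If $\delta+t\le n$, Theorem~\ref{thm:random} gives $\kappa(n,k)\le\lceil\delta+t\rceil$. Otherwise the same bound is trivial.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and \ref{thm:order}}\label{sec:lower}

\subsection{Spectra with two distinct entries}
For the lower bounds we must rule out every eigenbasis. For a subspace $V\subseteq\R^n$ and $1\le r<n$, put
\[
b(V)=\max_{x\in V,\ |x|=1}N_k(x)=\max_{y\in T_k}y^\top\Pi_Vy,\qquad b_r=\min_{\dim V=r}b(V).
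\]
As noted in \cite[Remark 3.2]{A2}, these numbers govern the locally PSD matrices with two distinct eigenvalues. Write $\kappa=\kappa(n,k)$.

\begin{lemma}\label{lem:two}
For $1\le r<n$ we have $\omega(\kappa)+\omega(r)+\omega(n-nb_r)\ge\pi/2$. Consequently,
\begin{align}
\sqrt{nb_r}&\le\sqrt\kappa+\sqrt r,\label{eq:l1}\\
\sqrt{n-\kappa}&\le\sqrt{n-nb_r}+\sqrt r,\label{eq:l2}\\
\sqrt{n-r}&\le\sqrt{n-nb_r}+\sqrt\kappa.\label{eq:l3}
\end{align}
\end{lemma}

\begin{proof}
Let $\rho=\omega(r)$. For the first claim it suffices to show that $\omega(\kappa)>\beta-\rho$ whenever $\rho<\beta<\arcsin\sqrt{b_r}$. Let $\lambda$ have $n-r$ entries $\sin^2\beta$ and $r$ entries $-\cos^2\beta$. The matrices with this spectrum are $(\sin^2\beta)I-\Pi_V$ with $\dim V=r$. None of them is $k$-locally PSD, since $\sin^2\beta<b_r$. Hence $\lambda\notin H(e_\kappa^n)$.

Now let $z=\sin\beta\cos\beta\cot(\beta-\rho)$. Then
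\[
z+\sin^2\beta=\frac{\sin\beta\cos\rho}{\sin(\beta-\rho)},\qquad z-\cos^2\beta=\frac{\cos\beta\sin\rho}{\sin(\beta-\rho)}>0,
\]
so $\sum_i\frac{z}{z+\lambda_i}=n\cos^2(\beta-\rho)$. Lemma~\ref{lem:barrier} gives $\kappa>n\sin^2(\beta-\rho)$, as required.

If three angles in $[0,\pi/2]$ have sum at least $\pi/2$, then the cosine of each is at most the sum of the sines of the other two. This gives \eqref{eq:l1}--\eqref{eq:l3}.
\end{proof}

\subsection{Every subspace contains a concentrated vector}
We now show that a subspace of moderate dimension contains a vector whose $k$ largest coordinates carry about as much mass as those of a Gaussian vector. For matrices with unit rows and a fixed ratio $k/n$, an asymptotic statement of this kind is proved by Colbrook and Stepaniants \cite[Section 7]{CS}. We need arbitrary subspaces, and relative accuracy at both ends of the range.

Let $\zeta=\sqrt r\,g_1/|g|$, where $g$ is a standard Gaussian vector in $\R^r$. If $x$ is uniform on the unit sphere of an $r$-dimensional subspace $V$, then $x_i$ has the law of $\sigma_i\zeta$, where $\sigma_i^2=(\Pi_V)_{ii}/r$ and $\sum_i\sigma_i^2=1$. Since the positive part is subadditive,
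\begin{equation}\label{eq:sub}
\E\sum_i(x_i^2-\tau)_+\ge\E(\zeta^2-n\tau)_+.
\end{equation}

\begin{lemma}\label{lem:mid}
For $3\le r<n$ we have $b_r\ge\psi(k/n)-C/\sqrt r$.
\end{lemma}

\begin{proof}
Let $V$ and $x$ be as above. Let $\tau(x)$ be the $k$-th largest $x_i^2$, and let $\tau_0$ be a median of $\tau(x)$. By Theorem~\ref{thm:levy}, the expected distance from $x$ to each of the sets $\{\tau\le\tau_0\}$ and $\{\tau\ge\tau_0\}$ is at most $C/\sqrt r$. A path from one set to the other meets $\{\tau=\tau_0\}$, so the same bound holds for this level set.

The function $F(x)=k\tau_0+\sum_i(x_i^2-\tau_0)_+$ is $2$-Lipschitz on the sphere. On the level set it equals $N_k(x)\le b(V)$. Hence, by \eqref{eq:sub},
\[
b(V)+C/\sqrt r\ \ge\ \E F(x)\ \ge\ k\tau_0+\E(\zeta^2-n\tau_0)_+.
\]
As $\zeta$ and $|g|$ are independent, $\E|\zeta^2-g_1^2|=\E\big|1-|g|^2/r\big|\le\sqrt{2/r}$. Now apply \eqref{eq:psi} with $\tau=n\tau_0$.
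\end{proof}

\begin{lemma}\label{lem:small}
For each $\eps\in(0,1)$ there is $A\ge1$ such that, if $L=\log(n/k)\ge A$ and $AL\le r<n$, then $nb_r\ge(2-\eps)kL$.
\end{lemma}

\begin{proof}
Suppose that $\dim V=r$ and that $b=b(V)$ satisfies $nb<(2-\eps)kL$. A unit vector $x\in V$ has fewer than $k$ coordinates with $x_i^2>b/k$, so $\sum_i(x_i^2-b/k)_+\le b$. By \eqref{eq:sub},
\[
\PP\big(\zeta^2\ge(2-\eps)L+1\big)\le\E(\zeta^2-nb/k)_+\le b\le2Le^{-L}.
\]
On the other hand, this probability is at least
\[
\PP\big(g_1^2\ge(1+\tfrac\eps8)((2-\eps)L+1)\big)-\PP\big(|g|^2>(1+\tfrac\eps8)r\big),
\]
which is at least $e^{-(1-\eps/4)L}-e^{-c\eps^2r}$ for large $L$. For large $A$ the two bounds are incompatible.
\end{proof}

When $k$ is close to $n$, we need many very small coordinates, and their number need not be concentrated. We remedy this by setting a few coordinates to zero until the others become nearly independent. The idea of conditioning to reduce correlation is used in \cite{BRS} for rounding semidefinite programs.

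\begin{lemma}\label{lem:large}
For each $\eps\in(0,\frac18]$ there are an integer $r$ and $\gamma_0\in(0,1/r)$ such that, if $0<\gamma=(n-k)/n\le\gamma_0$, then $1-b_r\le(1+C\eps)\frac\pi6\gamma^3$.
\end{lemma}

\begin{proof}
Let $r\ge6$ be even, let $\gamma\le\eps/6$, and put $q=n-k$. Given $V$ of dimension $r$, we must find a unit vector in $V$ with $q$ coordinates whose squares have sum at most $(1+C\eps)\frac\pi6\gamma^3$. For a subspace $W\subseteq V$ define
\[
s_j(W)=\sqrt{\frac nr(\Pi_W)_{jj}},\qquad\Theta(W)=\frac1n\sum_{j=1}^n\frac{1}{\max\{s_j(W),\gamma/2\}}.
\]
Note that $\sum_js_j(W)^2\le n$, and that no term of $\Theta$ decreases when $W$ shrinks.

\emph{Case 1: $\Theta(W)\ge6$ for some $W$ with $\dim W\ge r/2$.}
Let $x$ be uniform on the unit sphere of $W$, and define $\zeta$ with $\dim W$ in place of $r$. The density of $|\zeta|$ is nonincreasing and $\PP(|\zeta|\le2)\ge\frac34$, so $\PP(|\zeta|\le a)\ge\frac38\min\{a,1\}$. The coordinate $x_j$ has the law of $\sigma_j\zeta$ with $\sigma_j\le s_j(W)\sqrt{2/n}$. Hence the expected number of $j$ with $x_j^2\le\gamma^2/(2n)$ is at least $\frac38\cdot\frac\gamma2\cdot n\Theta(W)\ge q$. So some $x$ has $q$ coordinates whose squares have sum at most $\gamma^3/2<\frac\pi6\gamma^3$.

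\emph{Case 2: $\Theta(W)<6$ whenever $\dim W\ge r/2$.}
There is a $W$ with $\dim W>r/2$ such that $\Theta(W')\le\Theta(W)+12/r$ for every hyperplane $W'$ of $W$. Indeed, otherwise $r/2$ successive restrictions of $V$ would raise $\Theta$ above $6$. Fix such a $W$, write $s_j=s_j(W)$, and let
\[
J=\{j:\gamma\le s_j\le\eps^{-1/2}\}.
\]
At most $6\gamma n\le\eps n$ indices have $s_j<\gamma$, and at most $\eps n$ have $s_j>\eps^{-1/2}$. So $|J|\ge(1-2\eps)n$.

Let $x$ be a standard Gaussian vector in $W$. For $i,j\in J$, let $y_j=x_j/\sqrt{(\Pi_W)_{jj}}$ and $\rho_{ij}=\E y_iy_j$, and put
\[
R_{ij}=\min\big\{(1-\rho_{ij}^2)^{-1/2}-1,\ 1/\gamma\big\}.
\]
Passing to $W'=W\cap\{x_i=0\}$ multiplies $s_j$ by $(1-\rho_{ij}^2)^{1/2}$. For $j\in J$, this raises $1/\max\{s_j,\gamma/2\}$ by
\[
\min\Big\{\frac{(1-\rho_{ij}^2)^{-1/2}-1}{s_j},\ \frac2\gamma-\frac1{s_j}\Big\}\ge\sqrt\eps\,R_{ij}.
\]
By the choice of $W$, we get $\sum_{j\in J}R_{ij}\le12n/(r\sqrt\eps)$ for every $i\in J$.

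Let $p=(1+4\eps)\gamma$ and $S=\{j\in J:|y_j|<t_{1-p}\}$. Each $j\in J$ lies in $S$ with probability $p$, so $\E|S|\ge(1+\eps)q$. Given $y_i$, the variable $y_j$ is Gaussian with variance $1-\rho_{ij}^2$. The conditional probability that $j\in S$ is largest when the conditional mean is zero, and so is at most $\min\{1,p(1-\rho_{ij}^2)^{-1/2}\}$. Thus the events $i\in S$ and $j\in S$ have covariance at most $p^2R_{ij}$. It follows that $\operatorname{Var}|S|\le27q^2/(r\sqrt\eps)$. Chebyshev's inequality gives
\[
\PP(|S|<q)\le\frac{27}{r\eps^{5/2}},\qquad\PP\big(|x|^2<(1-\eps)\dim W\big)\le\frac4{r\eps^2}.
\]
Also $\E\sum_{j\in S}x_j^2\le(1-\psi(1-p))\dim W$. By Markov's inequality, the sum exceeds $1+\eps$ times this bound with probability at most $1/(1+\eps)$. For $r$ large in terms of $\eps$, these three probabilities have sum less than $1$. So there is an $x$ with $|S|\ge q$ and
\[
\frac{\sum_{j\in S}x_j^2}{|x|^2}\le\frac{1+\eps}{1-\eps}\big(1-\psi(1-p)\big).
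\]
By \eqref{eq:asy}, this is at most $(1+C\eps)\frac\pi6\gamma^3$ when $\gamma_0$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The hypotheses imply that $\min\{\delta,n-\delta\}\to\infty$, so the upper bound follows from Corollary~\ref{cor:upper}. For the lower bound we may pass to a subsequence along which $k/n\to\alpha\in[0,1]$.

If $0<\alpha<1$, take $r=\lceil\sqrt n\rceil$. Then \eqref{eq:l1} and Lemma~\ref{lem:mid} give $\kappa\ge nb_r-2\sqrt{nr}\ge\delta-Cn^{3/4}$.

If $\alpha=0$, then $\delta\sim2kL$ with $L=\log(n/k)$. Fix $\eps$ and take $r=\lceil AL\rceil$ in Lemma~\ref{lem:small}. Since $k\to\infty$ we have $r=o(kL)$, so \eqref{eq:l1} gives $\kappa\ge(2-\eps-o(1))kL$.

If $\alpha=1$, then $n-\delta\sim\frac\pi6n\gamma^3\to\infty$ with $\gamma=(n-k)/n$. Fix $\eps$ and take the constant $r$ from Lemma~\ref{lem:large}. Then \eqref{eq:l2} gives $n-\kappa\le(1+C\eps+o(1))(n-\delta)$.

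Letting $\eps\to0$ proves the main formula. The three special cases follow from \eqref{eq:asy}. \qed

\subsection{Proof of Theorem~\ref{thm:order}}
Corollary~\ref{cor:upper} gives $\kappa\le C\delta$. It also gives $n-\kappa\ge(n-\delta)/2$ once $n-\delta$ exceeds an absolute constant, and $n-\kappa\ge1$ always holds by \cite{BDSS}. The bound $n-\kappa\le C(1+n\gamma^3)$ follows from \eqref{eq:l2} and Lemma~\ref{lem:large} with $\eps=\frac18$ when $\gamma\le\gamma_0$, and it is trivial when $\gamma>\gamma_0$.

It remains to bound $\kappa$ from below. Take $A$ from Lemma~\ref{lem:small} with $\eps=\frac12$. If $L<A$, use $\kappa\ge k$. If $L\ge A$ and $k\ge8A$, then $r=\lceil AL\rceil\le kL/4<n$, and \eqref{eq:l1} gives $\kappa\ge kL/4$.

For $2\le k<8A$ it suffices to show that $\kappa\ge p/4$ for every integer $p\ge1$ with $5^p<n/2$. Let $\dim V=n-p$, and write $I-\Pi_V$ as the Gram matrix of $a_1,\dots,a_n\in\R^p$. Since $\sum_i|a_i|^2=p$, at least $n/2$ of these vectors lie in the ball of radius $\sqrt{2p/n}$. By comparing volumes, two of them satisfy $|a_i-a_j|^2\le p/(2n)$. The unit vector $y$ with $y_i=-y_j=1/\sqrt2$ then has $y^\top(I-\Pi_V)y\le p/(4n)$. So $n-nb_{n-p}\le p/4$, and \eqref{eq:l3} gives $\kappa\ge p/4$. \qed

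\section{Proof of Theorem~\ref{thm:fw}}\label{sec:fw}
A matrix $Y$ has factor width at most $k$ exactly when $\operatorname{Trace}(XY)\ge0$ for all $X\in\Snk$. For given spectra, this trace is smallest when $X$ and $Y$ share a suitably ordered eigenbasis. Hence
\begin{equation}\label{eq:dual}
w(\nu)\le k\iff\langle\lambda,\nu\rangle\ge0\ \text{ for all }\lambda\in\lambda(\Snk).
\end{equation}
Scale $\nu$ so that $y_i=\sqrt{\nu_i}$ satisfies $\sum_iy_i=\sum_iy_i^2$. Both sums then equal $n-m$, and $|\vec1-y|^2=m$.

Let $m'\in(m,m+1]$ be a half-integer. Since $m\le n-1$, we have $m'<n$. Put $\ell=\lceil m'+C_0\sqrt{v_{m'}\log v_{m'}}\rceil$. We claim that $w\le\ell$, and may assume $\ell\le n$. If some $\lambda\in H(e_\ell^n)$ had $\langle\lambda,\nu\rangle<0$, then Lemma~\ref{lem:dist} with $u=\vec1$ would give $m\ge m'$. So the claim follows from \eqref{eq:dual}. This is the first inequality.

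Next suppose that all $\nu_i>0$ and $\kappa(n,w)<m$. Put $\lambda_i=1/y_i-1-\eps$ and $z=1+\eps$. Then $\sum_i\frac z{z+\lambda_i}=(1+\eps)(n-m)\le n-\kappa(n,w)$ for small $\eps>0$. By Lemma~\ref{lem:barrier}, $\lambda\in\lambda(\mathcal S^{n,w})$. But $\langle\lambda,\nu\rangle=-\eps(n-m)<0$, contradicting \eqref{eq:dual}. For general $\nu$, apply this to $\nu+s\vec1$, note that $w(\nu+s\vec1)\le w(\nu)$, and let $s$ decrease to $0$. The last inequality follows from Corollary~\ref{cor:upper}. \qed

\appendix

\section{Proof of Lemma~\ref{lem:rot}}
The argument follows the pattern of Slepian's interpolation. Its sign comes from the inequality $(1-p)(1-q)\ge0$ for $p,q\in[-1,1]$, as in the Gaussian comparisons of Chevet \cite{Che} and Gordon \cite{Gor}. Here the interpolation is a Brownian motion on a symmetric space.

\subsection{Setup}
Let $G=O(n,n)$ be the group of linear maps of $\R^n\times\R^n$ that preserve $|x|^2-|y|^2$. It acts on the rays of the cone $\{|x|=|y|\}$, which we identify with $\mathcal N=\Sph\times\Sph$. The subgroup $K=O(n)\times O(n)$ is transitive on $\mathcal N$. A basis of the Lie algebra of $G$ is given by the linear vector fields
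\[
A_{ij}=y_i\partial_{x_j}+x_j\partial_{y_i}\qquad(i,j\in[n]),
\]
together with the generators of $K$,
\[
R_{ij}=x_i\partial_{x_j}-x_j\partial_{x_i},\qquad R'_{ij}=y_i\partial_{y_j}-y_j\partial_{y_i}\qquad(i<j).
\]
An element $Y$ of the Lie algebra acts on functions on $G$ by $YF(a)=\frac{d}{dt}F(e^{tY}a)|_{t=0}$, and in the same way on functions on $\mathcal N$. Put
\[
\Delta=\sum_{i,j}A_{ij}^2,\qquad\Omega=\Delta-\sum_{i<j}\big(R_{ij}^2+R_{ij}'^2\big).
\]
On functions satisfying $F(ha)=F(a)$ for all $h\in K$, both operators equal the Laplace--Beltrami operator of the symmetric space $K\backslash G$.

On functions on $\mathcal N$, the operator $\Omega$ vanishes. To see this, extend such a function to be homogeneous of degree $0$ in $x$ and in $y$ separately. The Euler operators $E_x=\sum_ix_i\partial_{x_i}$ and $E_y=\sum_iy_i\partial_{y_i}$ annihilate the extension. With $\nabla^2$ the Euclidean Laplacian, we have
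\[
\Delta=|y|^2\nabla_x^2+|x|^2\nabla_y^2+2E_xE_y+n(E_x+E_y)
\]
and $\sum_{i<j}R_{ij}^2=|x|^2\nabla_x^2-E_x^2-(n-2)E_x$, and likewise for $R'$. The claim follows because $|x|=|y|$.

For $Z\subseteq\mathcal N$ define
\[
\Phi(Z)=\PP\big(d(x,u)+d(y,u')<\pi/2\text{ for some }(x,y)\in Z\big).
\]
Since $\Phi(hZ)=\Phi(Z)$ for $h\in K$, the map $a\mapsto\Phi(aZ)$ is a function on $K\backslash G$.

\subsection{Superharmonicity}

\begin{lemma}\label{lem:super}
If $Z$ is finite, then $a\mapsto\Phi(aZ)$ is continuous and superharmonic on $K\backslash G$.
\end{lemma}

\begin{proof}
Fix $e\in\Sph$ and let $\theta(x,y)=d(x,e)+d(y,e)$. The set $\{\theta=\pi/2\}$ is null in $\mathcal N$. So $1-\Phi(aZ)$ is the average over $h\in K$ of $F_0(ha)$, where $F_0(a)$ is the indicator that $\theta(az)>\pi/2$ for all $z\in Z$. Continuity follows by dominated convergence.

Away from $\{x=\pm e\}\cup\{y=\pm e\}$, write
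\[
x=\cos\alpha\,e+\sin\alpha\,\xi,\qquad y=\cos\beta\,e+\sin\beta\,\eta,
\]
with $\alpha,\beta\in(0,\pi)$ and unit vectors $\xi,\eta\perp e$. Then $\theta=\alpha+\beta$, and its gradients in $x$ and $y$ are $\dot x=-\sin\alpha\,e+\cos\alpha\,\xi$ and $\dot y=-\sin\beta\,e+\cos\beta\,\eta$. Hence
\begin{gather*}
(A_{ij}\theta)_{i,j}=y\dot x^\top+\dot yx^\top=\sin\theta\,(\eta\xi^\top-ee^\top)+\cos\theta\,(e\xi^\top+\eta e^\top),\\
R_{ij}\theta=e_i\xi_j-e_j\xi_i,\qquad R'_{ij}\theta=e_i\eta_j-e_j\eta_i.
\end{gather*}
For two such points $z,z'$, let $\Gamma(z,z')$ be the sum of the products $Y\theta(z)\,Y\theta(z')$ over the basis elements $Y$, with the same signs as in $\Omega$. With $p=\langle\xi,\xi'\rangle$ and $q=\langle\eta,\eta'\rangle$, we obtain
\begin{align*}
\Gamma(z,z')&=\sin\theta\sin\theta'\,(1+pq)+(\cos\theta\cos\theta'-1)(p+q)\\
&=\sin\theta\sin\theta'\,(1-p)(1-q)-\big(1-\cos(\theta-\theta')\big)(p+q).
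\end{align*}
In particular, $\Gamma(z,z')\ge-\eps^2$ when $\theta,\theta'\in[\pi/2,\pi/2+\eps]$ and $0<\eps<1$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,\pi/2]$ and to $1$ on $[\pi/2+\eps,\infty)$, with $0\le\chi'\le2/\eps$. Put $F_\eps(a)=\prod_{z\in Z}\chi(\theta(az))$. Since $\Omega$ annihilates each factor, the product rule gives, almost everywhere,
\begin{align*}
\Omega F_\eps(a)&=\sum_{z\ne z'}\chi'(\theta(az))\,\chi'(\theta(az'))\,\Gamma(az,az')\prod_{z''\ne z,z'}\chi(\theta(az''))\\
&\ge-4|Z|\sum_{z\in Z}1_{\{\pi/2<\theta(az)<\pi/2+\eps\}}.
\end{align*}
This also holds in the sense of distributions. Indeed, $\theta$ is Lipschitz and is smooth away from submanifolds of codimension $n-1\ge2$. Its second derivatives are bounded by a constant over the distance to these submanifolds, so $\theta$ lies in the Sobolev space $W^{2,1}$. The maps $a\mapsto az$ are submersions, so $F_\eps$ is locally Lipschitz and locally in $W^{2,1}$.

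Let $\varphi\ge0$ be a smooth compactly supported function on $K\backslash G$, viewed as a function on $G$. Integrating by parts with respect to Haar measure,
\[
\int_GF_\eps\,\Delta\varphi=\int_GF_\eps\,\Omega\varphi=\int_G(\Omega F_\eps)\,\varphi.
\]
As $\eps\to0$, we have $F_\eps\to F_0$, and the lower bound for $\Omega F_\eps$ tends boundedly to $0$. Thus $\int_GF_0\,\Delta\varphi\ge0$. Since $\Delta\varphi$ is a function on $K\backslash G$, we may replace $F_0$ by its average $1-\Phi(aZ)$. So this average is subharmonic.
\end{proof}

\subsection{The long time limit}
For $s\in\R^n$ let $M_s=\diag(e^{s_1},\dots,e^{s_n})$, and let $D_s\in G$ be the map
\[
(x+y,\ x-y)\longmapsto\big(M_s^{-1}(x+y),\ M_s(x-y)\big).
\]
The Cartan decomposition says that $G=K\{D_s\}K$. Let $B_t$ be Brownian motion on $K\backslash G$ started at the base point, and let $s(t)\in\R^n$ be its radial part. The law of $B_t$ is invariant under $K$. So $B_t$ has the law of $KD_{s(t)}(U_1,U_2)$, where $U_1,U_2$ are independent Haar orthogonal matrices, independent of $s(t)$.

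We use the central limit theorem for Brownian motion on a symmetric space of noncompact type (\cite{Bab}; see also \cite[Proposition 4.2]{Sch}). It states that, for a fixed vector $\varrho$, the vector $(s(t)-t\varrho)/\sqrt t$ converges in law to a nondegenerate Gaussian vector in $\R^n$. In particular,
\begin{equation}\label{eq:escape}
s_*(t):=\min_i|s_i(t)|\longrightarrow\infty\quad\text{in probability.}
\end{equation}
Conjugating $D_s$ by the sign change of $y_i$, which lies in $K$, replaces $s_i$ by $-s_i$. So we may replace each $s_i(t)$ by $|s_i(t)|$ in the description of $B_t$.

Now let $Z$ be the product of the open $\eps$-neighborhoods of $T$ and $Q$. A bounded superharmonic function of $B_t$ is a supermartingale. Apply Lemma~\ref{lem:super} to finite sets increasing to a dense subset of $Z$. Monotone convergence gives
\begin{equation}\label{eq:mart}
\E\,\Phi(B_tZ)\le\Phi(Z)\le\PP\big(d(u,T)+d(u',Q)<\pi/2+2\eps\big).
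\end{equation}

Suppose that $U_1T\cap U_2Q$ contains a point $x_0$. This event has probability $\PP(UT\cap Q\ne\emptyset)$ and is independent of $s=s(t)$. The set $(U_1,U_2)Z$ contains the ray through $(x_0+w,x_0-w)$ for every $w\perp x_0$ with $|w|<\eps$. Put $\sigma=|M_s^{-1}x_0|\le e^{-s_*}$ and $x_1=M_s^{-1}x_0/\sigma$. Given $w'\perp x_1$ with $|w'|<\eps e^{2s_*}$, the vector $w=\sigma M_s^{-1}w'$ satisfies $w\perp x_0$ and $|w|<\eps$, and
\[
D_s(x_0+w,\ x_0-w)=\sigma\,(x_1+w',\ x_1-w').
\]
Let $O=2x_1x_1^\top-I$. We have shown that $D_s(U_1,U_2)Z$ contains $(x,Ox)$ for every $x$ in the open cap of radius $\arctan(\eps e^{2s_*})$ about $x_1$.

If $u$ lies in this cap and $d(Ou,u')<\pi/2$, then the point $(u,Ou)$ witnesses the event in the definition of $\Phi$. So $\Phi(D_s(U_1,U_2)Z)$ is at least half the measure of the cap. By \eqref{eq:escape}, that measure tends to $\frac12$ in probability. Therefore
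\[
\liminf_{t\to\infty}\E\,\Phi(B_tZ)\ge\tfrac14\,\PP(UT\cap Q\ne\emptyset).
\]
Combining this with \eqref{eq:mart} and letting $\eps\to0$ proves Lemma~\ref{lem:rot}. \qed

\end{document}
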